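# Lower Bounds for Critic-Free Policy Gradients with Variance Related Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

The policy gradient algorithms of Tamar, Di Castro and Mannor (2012) track the mean and the variance of the return on a fast time scale, because one episode does not give an unbiased gradient. We ask whether these two estimates, or critics, can be replaced by a batch of episodes, with an arbitrary and possibly biased update. For the Sharpe ratio, two episodes per update are necessary and sufficient. For the penalized variance constraint and for the standard deviation adjusted reward, no finite batch suffices. We show that accuracy $\epsilon$ takes $\Theta(\log(1/\epsilon))$ episodes per update in general, $\Theta(\log^2(1/\epsilon))$ if the update is a weighted sum of scores, and $\Theta(1/\epsilon)$ if it must estimate the gradient. The lower bounds hold on a three-state MDP. We also show that with one episode per update, the equilibria are not robustly correct unless both critics are kept.

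## 1. Introduction

In Reinforcement Learning (RL), a decision maker who cares about risk often weighs the expected return $J$ of an episode against its variance $V$. Tamar, Di Castro and Mannor (2012), henceforth TDM, developed policy gradient algorithms for this setting. Their criteria include

(a) the constrained problem: maximize $J$ subject to $V\le b$;

(b) its penalized form $f_\lambda=J-\lambda\max(0,V-b)^2$;

(c) the Sharpe ratio $S=J/\sqrt V$;

(d) the standard deviation adjusted reward $f_{\rm sd}=J-c\sqrt V$.

A policy gradient algorithm for $J$ alone stores nothing but the policy parameter. The algorithms of TDM store two more numbers, running estimates of $J$ and $V$, which we call *critics*. With them, TDM obtain almost sure convergence of $\nabla f_\lambda$ to zero from one episode per update (their Theorem 4.3). They motivate the critics by noting that $J\nabla J$ has no unbiased one-episode estimator. This does not show that critics are needed. An update may use several episodes, and its mean need not be the gradient, or even parallel to it.

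Later work has mostly taken one of two routes. The first keeps auxiliary variables and improves the way they are updated (Xie et al., 2018; Ghadimi et al., 2020; Panda et al., 2026). The second substitutes batch averages for the unknown moments (e.g., Tangri & Calliess, 2026), and analyses of such biased methods use batches polynomial in $1/\epsilon$ (Hu et al., 2020). Critic-free updates that weight each score by a function of a group of returns are now widely used (Kool et al., 2019; Shao et al., 2024). Davis & Recht (2025) identify the objectives they optimize when rewards are binary.

The closest lower bounds we know concern the elicitation of statistics. Frongillo & Kash (2021) count the auxiliary reports needed to elicit a statistic exactly, and Casalaina-Martin et al. (2017) trade reports against observations. These results do not treat policy optimization or the dependence on the accuracy. Recent lower bounds for policy gradients count the total number of episodes for the risk neutral objective (Cesani et al., 2026).

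In this work we determine the batch size that a critic-free algorithm needs for accuracy $\epsilon$.

| Type of update | Sharpe ratio | $f_\lambda$ and $f_{\rm sd}$ |
|---|---|---|
| Arbitrary | $2$ | $\Theta(\log(1/\epsilon))$ |
| Weighted sum of scores | $2$ | $\Theta(\log^2(1/\epsilon))$ |
| Gradient estimator with bias $\epsilon$ | not considered | $\Theta(1/\epsilon)$ |

In particular, no fixed batch size recovers the exact guarantee of TDM without a critic. The logarithmic lower bound also holds for problem (a) itself, so another penalty or barrier does not avoid it. Finally, with one episode per update, the two critics cannot be reduced to one for (b) and (d).

The main observation is that a convergent critic-free algorithm yields a low degree polynomial whose sign is the conjunction of two majorities. Minsky & Papert (1969) showed that this function needs unbounded degree, and Sherstov (2013) found the exact order. Our matching algorithm adapts the use of Newman's (1964) rational functions by Beigel, Reingold & Spielman (1995). The last row of the table follows the familiar link between bias and polynomial approximation (e.g., Cai & Low, 2011) and is included for comparison.

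## 2. Framework and Background

This section defines the algorithms under study and introduces the MDP used in the lower bounds.

### 2.1. Definitions and Framework

We consider a finite MDP with a recurrent state $x^*$ and a smooth, positive policy $\mu_\theta(u|x)$, $\theta\in\Theta$. An episode $\omega$ runs from $x^*$ until the next visit to $x^*$. Let $B$ be its total reward and $z=\sum_i\nabla\log\mu_\theta(u_i|x_i)$ its score. We write
$$J=\mathbb E B,\qquad M=\mathbb E B^2,\qquad V=M-J^2 .$$
The likelihood ratio formula gives
$$\nabla J=\mathbb E[Bz],\qquad \nabla M=\mathbb E[B^2z],\qquad \nabla V=\mathbb E[(B-J)^2z]. \tag{1}$$

A *model* is a choice of transition probabilities. A *task* consists of the states, actions, rewards and policy class, together with a set of models. The algorithm knows the task but not the model. The constants $\lambda,c>0$ and $b\in(0,1)$ are fixed throughout.

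**Assumption 2.1.** Under every model and policy the chain is ergodic, episodes have bounded length, $|B|\le1$, $\|z\|\le L$ with $L\ge 1$, and $V>0$. The functions $J$ and $M$ have bounded second derivatives. For the Sharpe ratio, $\inf_\theta V>0$ in each model.

The set $\Theta$ is either $\mathbb R^K$ or a compact interval, and $\Pi$ is the projection onto it. For a criterion $f$ we measure stationarity by
$$\operatorname{gap}(\theta)=\|\Pi(\theta+\nabla f(\theta))-\theta\|\le\|\nabla f(\theta)\| .$$
On $\mathbb R^K$ this is the gradient norm used by TDM. We allow intervals because, for a softmax policy, the gradient can be made small without any learning by sending $\theta$ to infinity.

**Definition 2.2.** A *rule with batch size $k$* is a bounded function $G(\theta;\omega_1,\dots,\omega_k)$ that is continuous in $\theta$ and does not depend on the model. It is run as
$$\theta_{t+1}=\Pi\big(\theta_t+\beta_t\,G(\theta_t;\omega_{t,1},\dots,\omega_{t,k})\big), \tag{2}$$
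with fresh independent episodes from $\mu_{\theta_t}$, and positive steps with $\sum\beta_t=\infty$ and $\sum\beta_t^2<\infty$. The algorithm is *$\epsilon$-accurate* if $\liminf_t\operatorname{gap}(\theta_t)\le\epsilon$ almost surely under every model.

The lower bounds allow the rule, $\theta_0$ and the steps to be tuned to $\epsilon$ and to the task. The upper bounds hold for all $\theta_0$ and all admissible steps. Continuity is required so that the digits of $\theta$ cannot serve as an unbounded memory.

We call $F(\theta;P)=\mathbb E\,G$ the *mean field* under the model $P$. A *weighted score rule* has the form
$$G=\sum_{i=1}^k\psi_i(\theta;B_1,\dots,B_k)\,z_i$$
with scalar weights $\psi_i$. This covers leave-one-out baselines and group normalized advantages. A rule is a *gradient estimator with bias $\epsilon$* if $\|F-\nabla f\|\le\epsilon$ for all $\theta$ and $P$.

We use three known results.

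* **Bernstein (1914).** The least uniform error in approximating $|x|$ on $[-1,1]$ by a polynomial of degree at most $n$ is $\Theta(1/n)$.
* **Newman (1964).** For $n\ge5$, every ratio of two polynomials of degree at most $n$ has uniform error at least $\frac12e^{-9\sqrt n}$ in approximating $|x|$ on $[-1,1]$.
* **Sherstov (2013).** Let $n$ be odd, and let $y_1,y_2$ be the averages of two disjoint blocks of $n$ variables in $\{-1,1\}$. A polynomial in these $2n$ variables that is positive when $\min(y_1,y_2)>0$, and negative otherwise, has degree $\Omega(\log n)$.

### 2.2. The Challenge of Learning without a Critic

Consider an MDP with states $x^*,x_+,x_-$, whose rewards are $0,1,-1$. At $x^*$ the agent takes action $u\in\{-1,1\}$ with probability $(1+u\theta)/2$, where $\Theta=[-\frac12,\frac12]$. Each action leads to each of the three states with an unknown positive probability. The states $x_\pm$ lead back to $x^*$. We call this the *three-state task*. It satisfies Assumption 2.1 with $L=2$.

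Here $J$ and $M$ are affine in $\theta$. Given a base point $\bar\theta$, we describe a model by their values and slopes $(J,M,J',M')$ at $\bar\theta$, so that
$$J_\theta=J+J'(\theta-\bar\theta),\qquad M_\theta=M+M'(\theta-\bar\theta).$$
Action $u$ gives the returns $\pm1$ with probabilities $(M_u\pm J_u)/2$. The probability of each episode is therefore affine in the four coordinates. Hence, for each $\theta$,
$$F(\theta;P)\ \text{ is a polynomial of degree at most } k \text{ in } (J,M,J',M'). \tag{3}$$

Suppose that raising $\theta$ raises the variance. In problem (a), the agent should then raise $\theta$ exactly when the mean increases *and* the constraint is slack. By (3), it must express this conjunction through the sign of a single polynomial.

## 3. Lower Bounds on the Batch Size

Throughout this section we work with the three-state task. We first show that almost sure convergence determines the sign of the mean field.

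**Lemma 3.1.** *Let $I$ be a nondegenerate closed interval in the interior of $\Theta$. Suppose that the iterates (2) are almost surely to the right of $I$ infinitely often under $P$, and almost surely to its left infinitely often under $P'$. Then the sets $\{F(\cdot\,;P)>0\}$ and $\{F(\cdot\,;P')<0\}$ are open and dense in $I$.*

*Proof.* Both sets are open by continuity, and by symmetry it is enough to treat the first. Suppose that $F(\cdot\,;P)\le0$ on $[l,l+3\Delta]\subset I$ with $\Delta>0$. Let $|G|\le C$. Choose $T$ such that

* $C\beta_t<\Delta$ for all $t\ge T$;
* $4C^2\sum_{t\ge T}\beta_t^2\le\Delta^2/2$;
* the event $\{\theta_T<l\}$ has positive probability under $P'$.

The last condition holds for infinitely many $T$, so such a choice exists. All models give positive probability to the same finite sequences of episodes. Thus $\{\theta_T<l\}$ has positive probability under $P$ as well.

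Under $P$, consider the martingale $N_t=\sum_{s=T}^{t-1}\beta_s(G_s-F(\theta_s;P))$, where $G_s$ is the update at time $s$. By Doob's inequality, given the past at time $T$, we have $\sup_t|N_t|\le\Delta/2$ with probability at least $1/2$.

Assume that this event and $\{\theta_T<l\}$ both occur. Suppose that the iterates exceed $l+3\Delta$ after time $T$, first at time $t_2$. Let $t_1-1$ be the last earlier time at which they are below $l$. Then $\theta_{t_1}<l+\Delta$, and $\theta_t\in[l,l+3\Delta]$ for $t_1\le t<t_2$. On these steps the drift is nonpositive, and the projection can only lower the last iterate. Hence
$$\theta_{t_2}\le\theta_{t_1}+N_{t_2}-N_{t_1}<l+2\Delta,$$
which is impossible. So with positive probability under $P$, the iterates are never to the right of $I$ after time $T$. This contradicts the hypothesis. □

The argument does not rest on a rare failure. If we start at $\theta_0=-1/2$ with small steps, it traps the iterates with probability arbitrarily close to one. The bounds below therefore also apply to rules that succeed with a fixed positive probability for every initial point and step sequence.

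Call a model *rising* if $f'>\epsilon$ on all of $\Theta$, and *falling* if $f'<-\epsilon$ on all of $\Theta$. In a rising model, $\operatorname{gap}(\theta)=\min(f'(\theta),\frac12-\theta)$. For $\epsilon<1/4$, an $\epsilon$-accurate algorithm must then exceed $1/4$ infinitely often, and the falling case is symmetric. Applying Lemma 3.1 with $I=[-\frac14,\frac14]$ gives the following.

**Corollary 3.2.** *Let the algorithm be $\epsilon$-accurate with $\epsilon<1/4$, and suppose that models of both kinds exist.*

*(a) For every $\theta\in I$, $F\ge0$ in all rising models and $F\le0$ in all falling models.*

*(b) For any finite set of such models, there is a $\theta\in I$ at which all these inequalities are strict.*

This already settles one-episode rules for the Sharpe ratio, biased or not.

**Proposition 3.3.** *No rule with $k=1$ is $\frac1{32}$-accurate for $S$.*

*Proof.* Take $\bar\theta=0$ and the four models with $M=\frac12$, $J'=0$, $J=\pm\frac14$ and $M'=\pm\frac18$. On $\Theta$ we have $V\le\frac12$ and $S'=-JM'/(2V^{3/2})$, so $|S'|>\frac1{32}$. Index the models by the signs of $J$ and $M'$. By Corollary 3.2(b), at some $\theta$,
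$$F_{++}+F_{--}<0<F_{+-}+F_{-+}.$$
By (3), $F$ is affine in the model, so the two sums are equal. □

We turn to $f_\lambda$ and $f_{\rm sd}$. Both satisfy $\nabla f=\nabla J-\kappa(V)\nabla V$, with $\kappa$ as in the table below. Let $\eta>0$ be small, put $\rho=\min(b,1-b)/2$, and define polynomials $v,q,\ell$ in $x\in[-1,1]$ as follows.

| | $\kappa(V)$ | $v(x)$ | $q(x)$ | $\ell(x)$ |
|---|---|---|---|---|
| $f_\lambda$ | $2\lambda\max(0,V-b)$ | $b+\rho x$ | $1/(\lambda\rho)$ | $x$ |
| $f_{\rm sd}$ | $c/(2\sqrt V)$ | $(x^2+\eta^2)/4$ | $x^2/c$ | $0$ |

The quantity $\kappa(v)q-\ell$ equals $|x|$ in the first row and $x^2/\sqrt{x^2+\eta^2}$ in the second. In both cases,
$$|x|-\eta\le\kappa(v(x))\,q(x)-\ell(x)\le|x| . \tag{4}$$

**Lemma 3.4.** *Let $\delta=\eta^5$ and $\epsilon=\eta^6$, with $\eta$ sufficiently small. For any base point $\bar\theta\in I$ and any $|j|\le\delta$, $|x|\le1$, $|s|\le2$, the coordinates*
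$$J=j,\qquad M=v(x),\qquad J'=\delta\,(s+\ell(x)),\qquad M'=\delta\,q(x) \tag{5}$$
*define a model. It is rising if $s-|x|\ge3\eta$, and falling if $s-|x|\le-3\eta$.*

*Proof.* Implied constants depend only on $b,\lambda,c$. For $|\theta|\le1$ we have $J_\theta=O(\delta)$ and $M_\theta=v+O(\delta)$. Since $v\ge\eta^2/4$ and $v$ is bounded away from $1$, all transition probabilities out of $x^*$ are positive.

Moreover, $V_\theta=v+O(\delta)$ and $V'_\theta=\delta q+O(\delta^2)$. On $[\eta^2/8,1]$ the function $\kappa$ is $O(\eta^{-1})$ and has Lipschitz constant $O(\eta^{-3})$. Therefore
$$f'(\theta)/\delta=s+\ell-\kappa(v)q+O(\eta^2).$$
By (4), this differs from $s-|x|$ by less than $2\eta$. Since $\delta\eta=\epsilon$, the claim follows. □

**Theorem 3.5.** *Let $f$ be $f_\lambda$ or $f_{\rm sd}$. On the three-state task, as $\epsilon\to0$:*

*(a) every $\epsilon$-accurate rule has $k=\Omega(\log(1/\epsilon))$;*

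*(b) every $\epsilon$-accurate weighted score rule has $k=\Omega(\log^2(1/\epsilon))$;*

*(c) every gradient estimator with bias $\epsilon$ has $k=\Omega(1/\epsilon)$.*

*Proof.* (a) Put $\eta=\epsilon^{1/6}$, and let $n$ be the largest odd integer not exceeding $1/(3\eta)$. Given block averages $y_1,y_2$ as in Sherstov's theorem, take the model (5) with $\bar\theta=j=0$ and
$$s=\frac{y_1+y_2}{2},\qquad x=\frac{y_1-y_2}{2}.$$
Then $s-|x|=\min(y_1,y_2)$, whose absolute value is at least $1/n\ge3\eta$. By Lemma 3.4, the model is rising if both averages are positive, and falling otherwise.

By Corollary 3.2(b), there is a single $\theta$ at which $F$ has the sign of $\min(y_1,y_2)$ in all these models. By (3) and (5), this value of $F$ is a polynomial of degree at most $2k$ in the $2n$ variables. Hence $2k=\Omega(\log n)$.

(b) Keep $\eta=\epsilon^{1/6}$. By Corollary 3.2(b), we may choose the base point $\bar\theta\in I$ so that $F(\bar\theta;\cdot)$ is not the zero polynomial. Let $\pi$ be the law of the return at $\bar\theta$, and $\pi'$ its derivative in $\theta$. Then
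$$\mathbb E[\psi_iz_i]=\sum_{r\in\{-1,0,1\}^k}\psi_i(\bar\theta;r)\,\pi'(r_i)\prod_{h\ne i}\pi(r_h).$$
Here $\pi$ is affine in $(J,M)$, and $\pi'$ is linear in $(J',M')$. Thus
$$F(\bar\theta;P)=J'A_1(J,M)-M'A_2(J,M)$$
for polynomials $A_1,A_2$ of degree at most $k-1$, not both zero. Choose $|j|\le\delta$ such that $A_1(j,\cdot)$ and $A_2(j,\cdot)$ are not both zero, and put
$$D(x)=A_1(j,v(x)),\qquad N(x)=q(x)A_2(j,v(x))-\ell(x)D(x).$$
These polynomials have degree at most $2k$ and are not both zero. On the family (5) we have $F=\delta\,(sD(x)-N(x))$. Applying Corollary 3.2(a) at $s=|x|\pm3\eta$ gives
$$\big|\,|x|D(x)-N(x)\big|\le3\eta\,D(x),\qquad x\in[-1,1].$$
In particular, $D$ is not the zero polynomial. So $N/D$ is within $3\eta$ of $|x|$ outside a finite set, and hence on all of $[-1,1]$ once common factors are cancelled. Newman's theorem gives $k=\Omega(\log^2(1/\eta))$.

(c) Set $\eta=0$ in the table. For $x\neq0$, take $\bar\theta=0$, $J=J'=0$, $M=v(x)$ and $M'=\delta_0q(x)$. This is a model when $\delta_0$ is a small constant, and $f'(0)=-\delta_0(|x|+\ell(x))$. Hence $-F(0;P)/\delta_0-\ell(x)$ is a polynomial of degree at most $2k$ that is within $\epsilon/\delta_0$ of $|x|$. Bernstein's theorem completes the proof. □

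The logarithmic bound does not depend on the choice of penalty. Let $J^*$ be the optimal value of problem (a).

**Theorem 3.6.** *Consider the models of the three-state task in which $J$ and $V$ are strictly monotone on $\Theta$ and some policy has $V<b$. Suppose that in each of them, almost surely, infinitely many iterates satisfy both $V\le b+\epsilon$ and $J\ge J^*-\epsilon$. Then $k=\Omega(\log(1/\epsilon))$.*

*Proof.* Let $n$ be the largest odd integer not exceeding $\epsilon^{-1/4}$. Given block averages $y_1,y_2$, take $\bar\theta=0$ and
$$J=0,\qquad M=b-\rho y_1/4,\qquad J'=y_2/n,\qquad M'=\rho .$$
Then $|J'|\ge n^{-2}$ and $V_\theta-b=\rho(\theta-y_1/4)-(J'\theta)^2$. For large $n$ this is a model of the stated kind, and both $-1/2$ and $y_1/4$ are feasible. Let $\theta$ satisfy the two inequalities of the theorem.

* If $y_1,y_2>0$, the condition on $J$ gives $\theta\ge1/(4n)-n^{-2}$.
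* If $y_1<0$, the condition on $V$ gives $\theta\le-1/(4n)+O(n^{-2})$.
* If $y_2<0$, the condition on $J$ gives $\theta\le-1/2+n^{-2}$.

Apply Lemma 3.1 to the interval $[-\frac1{8n},\frac1{8n}]$. It gives a point at which $F$ has the sign of $\min(y_1,y_2)$ in all these models. This value of $F$ has degree at most $k$ in $(y_1,y_2)$, so Sherstov's theorem applies. □

## 4. Critic-Free Algorithms

We now match Proposition 3.3 and Theorem 3.5 on every task that satisfies Assumption 2.1. The batch sizes do not otherwise depend on the number of states or parameters.

### 4.1. From Polynomials to Algorithms

Any vector of polynomials of degree at most $k$ in $(J,M,\nabla J,\nabla M)$ is the mean field of a rule with batch size $k$. In each monomial, we replace the factors by the estimates $B$, $B^2$, $Bz$, $B^2z$, using a separate episode for each factor. If the field has the form $A_1(J,M)\nabla J+A_2(J,M)\nabla M$, the result is a weighted score rule.

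**Lemma 4.1.** *Suppose that for each model there are $c_0>0$ and a bounded function $W$, with bounded first and second derivatives, such that*
$$\langle F,\nabla W\rangle\ge c_0\quad\text{and}\quad\langle\nabla f,\nabla W\rangle>0\qquad\text{whenever }\operatorname{gap}(\theta)>\epsilon .$$
*Then the rule is $\epsilon$-accurate.*

*Proof.* Consider the event that $\operatorname{gap}(\theta_t)>\epsilon$ for all large $t$. If $\Theta=\mathbb R^K$, then
$$W(\theta_{t+1})\ge W(\theta_t)+\beta_t\langle\nabla W,F\rangle+\beta_t\langle\nabla W,G_t-F\rangle-O(\beta_t^2).$$
The martingale terms have an almost surely convergent sum. On our event, therefore, $W(\theta_t)\to\infty$ almost surely. Since $W$ is bounded, the event has probability zero.

If $\Theta$ is an interval, then on our event $|f'(\theta_t)|>\epsilon$ eventually. The steps vanish and $f'$ is uniformly continuous, so the sign of $f'(\theta_t)$ is eventually constant, say positive. Then $F(\theta_t)\ge c_0/\sup|W'|$. Also, $\theta_t$ stays more than $\epsilon$ away from the right endpoint, so eventually the projection never lowers it. The noise has a convergent sum, so $\theta_t\to\infty$, which is impossible. □

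### 4.2. The Sharpe Ratio

**Proposition 4.2.** *The two-episode weighted score rule*
$$G=B_1B_2\,(2B_2-B_1)\,z_1$$
*is $\epsilon$-accurate for $S$ for every $\epsilon>0$.*

*Proof.* By (1), $F=2M\nabla J-J\nabla M=2V^{3/2}\nabla S$. Apply Lemma 4.1 with $W=S$. □

The same combination of moments appears in the differential Sharpe ratio of Moody & Saffell (2001). Casalaina-Martin et al. (2017) use two observations to elicit ratios of this kind.

### 4.3. The Penalized and Standard Deviation Criteria

We need a rational approximation of $1/\sqrt t$. The following is a version of Newman's construction.

**Lemma 4.3.** *For integers $l,m\ge1$ there is a ratio $R=R_1/R_0$ of polynomials of degree $O(lm)$, with $R_0\ge1$ on $[0,\infty)$, such that*
$$|xR(x^2)-1|\le3^{1-l}\qquad\text{for }2^{-m}\le x\le2^m .$$

*Proof.* Write $p(x)=\prod_{j=-m}^m(x+2^j)^l=R_0(x^2)+xR_1(x^2)$. The coefficients are nonnegative and $R_0(0)=1$. For $x$ in the given range, every ratio $|2^j-x|/(2^j+x)$ is at most $1$, and one of them is at most $1/3$. Thus $e=p(-x)/p(x)$ satisfies $|e|\le3^{-l}$. The claim follows from $xR(x^2)=(1-e)/(1+e)$. □

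**Theorem 4.4.** *Let $f$ be $f_\lambda$ or $f_{\rm sd}$, and let $C$ be $L(1+\lambda)$ or $L(1+c)$, respectively. For every $\epsilon\in(0,\frac12)$ there are*

*(a) an $\epsilon$-accurate rule with $k=O(\log(C/\epsilon))$;*

*(b) an $\epsilon$-accurate weighted score rule with $k=O(\log^2(C/\epsilon))$;*

*(c) a gradient estimator with bias $\epsilon$ and $k=O(C/\epsilon)$.*

*Proof.* We first put the two gradients in a common form. Define a scalar $\nu$ and vectors $a,w$ by
$$\begin{aligned}
f_\lambda:&\quad \nu=(V-b)^2, & Ca&=\nabla J-\lambda(V-b)\nabla V, & Cw&=\lambda\nu\nabla V,\\
f_{\rm sd}:&\quad \nu=V, & Ca&=\nabla J, & Cw&=\tfrac c2\nabla V .
\end{aligned}$$
These are polynomials of degree at most $6$ in $(J,M,\nabla J,\nabla M)$. By (1), $\|\nabla J\|\le L$ and $\|\nabla V\|\le LV$. Hence
$$\nabla f/C=a-w/\sqrt\nu,\qquad \|a\|\le1,\qquad\|w\|\le\nu\le1,$$
where $w/\sqrt\nu$ is read as $0$ when $\nu=0$. Put
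$$\xi=\frac{\epsilon}{4C},\qquad m=\lceil\log_2(1/\xi)\rceil,\qquad\sigma=\sqrt{\nu+\xi^2},\qquad g=a-\frac w\sigma .$$
Then $\|w/\sigma\|\le1$ and $\|g-\nabla f/C\|\le\sqrt\nu-\nu/\sigma\le\xi$.

The vector $Cg$ equals $\nabla J$ minus a smooth function of $V$ times $\nabla V$. So $g=\nabla W$ for a function $W=(J-\phi(V))/C$ with $\phi$ smooth on $[0,1]$. This $W$ is bounded and has bounded first and second derivatives. If $\operatorname{gap}(\theta)>\epsilon$, then $\|g\|>3\xi$ and $\langle\nabla f,g\rangle>0$. By Lemma 4.1, parts (a) and (b) thus require a polynomial field $F$ for which $\langle F,g\rangle$ is bounded below by a positive constant when $\|g\|>3\xi$.

(a) We combine $g$ with its conjugate $\bar g=a+w/\sigma$. Normalizing both vectors allows a crude approximation of the square root to select the right one.

Take $R$ from Lemma 4.3 with $l=3$, and let $d=O(m)$ bound the degrees of $R_0$ and $R_1$. Define
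$$\chi=\sigma R(\sigma^2),\qquad H=(1+\chi)\,R(\|g\|^2+\xi^2)\,g+(1-\chi)\,R(\|\bar g\|^2+\xi^2)\,\bar g .$$
All arguments of $R$ lie in $[\xi^2,5]$, where Lemma 4.3 gives relative error at most $1/9$. For $\|g\|\ge\xi$ it follows that
$$\langle H,g\rangle\ \ge\ \frac{17}{9}\cdot\frac89\cdot\frac{\|g\|^2}{\sqrt{\|g\|^2+\xi^2}}-\frac19\cdot\frac{10}9\,\|g\|\ \ge\ \|g\| .$$
Now clear denominators:
$$F=\sigma^{4d+2}\,R_0(\sigma^2)\,R_0(\|g\|^2+\xi^2)\,R_0(\|\bar g\|^2+\xi^2)\;H .$$
The multiplier of $H$ is at least $\xi^{4d+2}$, which gives the required lower bound on $\langle F,g\rangle$.

The field $F$ is a polynomial of degree $O(d)$ in $(\sigma,a,w)$. Replacing $\sigma$ by $-\sigma$ exchanges $g$ and $\bar g$ and negates $\chi$, so it leaves $F$ unchanged. Hence $F$ contains only even powers of $\sigma$. Since $\sigma^2=\nu+\xi^2$, it is a polynomial of degree $O(m)$ in $(J,M,\nabla J,\nabla M)$.

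(b) Take $R$ from Lemma 4.3 with $l=m+1$, so that $\|R(\sigma^2)w-w/\sigma\|\le\xi$. Let
$$F=R_0(\sigma^2)\,a-R_1(\sigma^2)\,w .$$
This is the mean field of a weighted score rule with $k=O(m^2)$. Since $\|F/R_0-g\|\le\xi$ and $R_0\ge1$, we have $\langle F,g\rangle\ge6\xi^2$ when $\|g\|>3\xi$.

(c) Take an even polynomial within $\xi/2$ of $|x|$ on $[-1,1]$, as Bernstein's theorem provides, and subtract its constant term. This gives a polynomial $Q$ of degree $O(1/\xi)$ with $|\nu Q(\nu)-\sqrt\nu|\le\xi$ on $[0,1]$. Since $\|w\|\le\nu$, the field $F=C(a-Q(\nu)w)$ is within $C\xi\le\epsilon$ of $\nabla f$. □

## 5. Algorithms with One Critic

We now ask whether one of the two critics of TDM can be dropped. A *one-critic rule* updates a pair $(\theta,y)\in\mathbb R^K\times\mathbb R$ by a continuously differentiable, model-independent function of $(\theta,y)$ and the episodes. The two parts may use different step sizes. An *equilibrium* is a zero of the mean field.

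There are two simple cases in which one critic gives exactly the right equilibria.

* For the Sharpe ratio, one episode is enough. Move $y$ along $B-yB^2$ and $\theta$ along $(2B-yB^2)z$. The critic settles at $J/M$, where the mean update of $\theta$ is $2V^{3/2}\nabla S/M$.
* For $f_\lambda$ and $f_{\rm sd}$, two episodes are enough. Move $y>0$ along $(B_1-B_2)^2/2-y$ and $\theta$ along $(B_1-\kappa(y)(B_1-B_2)^2)z_1$. The critic settles at $V$, where the mean update of $\theta$ is $\nabla f$.

It remains to consider one episode and one critic for $f_\lambda$ and $f_{\rm sd}$. We use the three-state MDP, now with any finite action set and any policy class for which $\partial_1\mu_\theta(\cdot|x^*),\dots,\partial_K\mu_\theta(\cdot|x^*)$ are linearly independent. This condition prevents a redundant parameter from acting as a second critic. The proof follows the level set method of elicitation theory (Frongillo & Kash, 2021).

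**Theorem 5.1.** *Let $f$ be $f_\lambda$ or $f_{\rm sd}$. Let $(\theta,y)$ be an equilibrium of a one-critic, one-episode rule under a model $P_0$, with $\nabla J(\theta)\ne0$. Then there are models arbitrarily close to $P_0$ under which $(\theta,y)$ is still an equilibrium, but $\nabla f(\theta)\ne0$.*

*Proof.* The mean field is affine in the model. So the models for which $(\theta,y)$ is an equilibrium form, near $P_0$, an affine set of codimension at most $K+1$.

The vectors $\mu_\theta,\partial_1\mu_\theta,\dots,\partial_K\mu_\theta$ are linearly independent, since the first sums to one and the others sum to zero. The affine map $P\mapsto(J,M,\nabla J,\nabla M)\in\mathbb R^{2K+2}$ therefore has full rank. It sends a small ball around $P_0$ in our affine set to a relatively open convex set $A$ with $\dim A\ge K+1$. We may assume that some coordinate $\partial_iJ$ does not vanish on $A$.

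Suppose that $\nabla f=0$ throughout $A$. Then $\nabla J=\kappa(V)(\nabla M-2J\nabla J)$. This forces $\kappa(V)>0$ and
$$\nabla M=h\,\nabla J,\qquad h=2J+1/\kappa(M-J^2). \tag{6}$$
In the $(J,M)$ plane, the level set $h=t$ lies on the graph over $J<t/2$ of
$$M=J^2+b+\frac1{2\lambda(t-2J)}\qquad\text{or}\qquad M=J^2+\frac{c^2}4(t-2J)^2,$$
for $f_\lambda$ and $f_{\rm sd}$ respectively. Both functions are strictly convex, so the level set contains no segment. On the other hand, the slice $A_t=A\cap\{h=t\}$ is convex, because it is cut out by the linear equation $\partial_iM=t\,\partial_iJ$. Hence $(J,M)$ is constant on each slice.

If $h$ is constant on $A$, then by (6) a point of $A$ is determined by $\nabla J$, so $\dim A\le K$.

Otherwise each nonempty slice has codimension one in $A$, and the projection onto $(J,M)$ is not constant on $A$. Every slice then has the same direction space, namely the kernel of this projection. By (6), a vector $(0,0,p,p')$ in that kernel satisfies $p'=tp$ for more than one value of $t$. The kernel is therefore trivial, and $\dim A=1$.

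Both cases contradict $\dim A\ge K+1$. □

Linear stability of an equilibrium, on one or two time scales, persists under small changes of the model. So suppose that such a rule has a linearly stable equilibrium at an optimum where the risk term matters, in the sense that $\nabla J\ne0$. Then, in a nearby model, it has a linearly stable equilibrium at a policy that is not even stationary. In this sense the two critics of TDM are the fewest possible.

## 6. Conclusion

We have determined what it costs to remove the critics from variance related policy gradients. For the Sharpe ratio the cost is one more episode per update. For the penalized and standard deviation criteria the batch must grow with the accuracy: logarithmically in general, and as the square of the logarithm for weighted sums of scores.

Several questions remain. First, we counted episodes per update and not in total. The rules of Theorem 4.4 can have a very small drift relative to their noise, and their purpose is to show that the lower bounds are tight. Second, our bounds concern a fixed batch size, and they do not cover multilevel estimators with unbounded random batches (Blanchet & Glynn, 2015). Third, the hard models for $f_{\rm sd}$, unlike those for $f_\lambda$, include some with small variance. We have not determined the rate for $f_{\rm sd}$ when the variance is bounded below uniformly over models.

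## References

Beigel, R., Reingold, N., and Spielman, D. PP is closed under intersection. *J. Comput. Syst. Sci.*, 50, 1995.

Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 37, 1914.

Blanchet, J. and Glynn, P. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

Cai, T. and Low, M. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 39, 2011.

Casalaina-Martin, S., Frongillo, R., Morgan, T., and Waggoner, B. Multi-observation elicitation. *COLT*, 2017.

Cesani, L., Papini, M., and Restelli, M. Variance-reduced policy gradient is nearly minimax-optimal. arXiv:2610.13692, 2026.

Davis, D. and Recht, B. What is the objective of reasoning with reinforcement learning? arXiv preprint, 2025.

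Frongillo, R. and Kash, I. Elicitation complexity of statistical properties. *Biometrika*, 108, 2021.

Ghadimi, S., Ruszczyński, A., and Wang, M. A single timescale stochastic approximation method for nested stochastic optimization. *SIAM J. Optim.*, 30, 2020.

Hu, Y., Zhang, S., Chen, X., and He, N. Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning. *NeurIPS*, 2020.

Kool, W., van Hoof, H., and Welling, M. Buy 4 REINFORCE samples, get a baseline for free! *ICLR Workshop*, 2019.

Minsky, M. and Papert, S. *Perceptrons*. MIT Press, 1969.

Moody, J. and Saffell, M. Learning to trade via direct reinforcement. *IEEE Trans. Neural Networks*, 12, 2001.

Newman, D. J. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

Panda, S. K., Li, T., Xiang, Y., and Liu, R. Nonparametric variance-penalized actor-critic: statistical inference for risk-sensitive reinforcement learning. arXiv:2609.14327, 2026.

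Shao, Z. et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.

Sherstov, A. The intersection of two halfspaces has high threshold degree. *SIAM J. Comput.*, 42, 2013.

Tamar, A., Di Castro, D., and Mannor, S. Policy gradients with variance related risk criteria. *ICML*, 2012. arXiv:1206.6404.

Tangri, R. and Calliess, J.-P. Cantelli constrained policy optimization. arXiv:2601.22993, 2026.

Xie, T., Liu, B., Xu, Y., Ghavamzadeh, M., Chow, Y., Lyu, D., and Yoon, D. A block coordinate ascent algorithm for mean-variance optimization. *NeurIPS*, 2018.
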